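# A truncated Newton-type algorithm with quadratic convergence for degenerate analytic semi-infinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** A truncated Newton-type algorithm is given for semi-infinite programs with real analytic data and a box as index set. It runs alongside any method whose primal-dual iterates have a stationary accumulation point. We prove that after finitely many restarts its iterates converge Q-quadratically to a stationary point, each iteration solving inexactly one linear system of fixed order. No BD-regularity, error bound, growth condition or reduction ansatz is assumed. Solutions may be nonisolated, and infinitely many indices may be active. The main step is to show that, near any feasible point, finitely many rank conditions on derivatives of the constraint function guarantee feasibility on the whole index set. The algorithm uses derivatives of higher order, and the number of restarts is not estimated. For methods that use only pointwise evaluations, analyticity cannot be replaced by infinite differentiability.

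**Key words.** semi-infinite programming, truncated Newton method, quadratic convergence, degeneracy, deflation, Briançon–Skoda theorem

**AMS subject classifications.** 90C34, 65K05, 49M15, 32B05

## 1. Introduction

This paper concerns the semi-infinite programming (SIP) problem

$$\min\{f(x):\ x\in X\},\qquad X=\{x\in\mathbb R^n:\ g(x,v)\le 0\ \text{ for all } v\in\Omega\},\tag{1.1}$$

where $\Omega=\{v\in\mathbb R^m: a\le v\le b\}$ and $a<b$. Unless stated otherwise, we assume the following.

**(A)** $f$ is real analytic on $\mathbb R^n$, and $g$ is real analytic on an open set containing $\mathbb R^n\times\Omega$.

For applications of (1.1) in approximation and control, see [9, 18].

Newton-type methods for the Karush–Kuhn–Tucker (KKT) system of (1.1) were developed in [13, 14, 21, 22]. Ni, Ling, Qi, and Teo [16] gave a truncated method based on matrix-vector products. Their main result [16, Theorem 3.9] is that the iterates converge superlinearly if an accumulation point solves the KKT system and the system is BD-regular there. Their sufficient conditions for BD-regularity include independent active gradients, a positive definite Hessian of the Lagrangian, and nondegenerate maximizers of $g(x,\cdot)$.

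The other fast methods known to us also need regularity.

- Stein and Tezel [24] dispense with strict complementarity, but keep linear independence and second-order conditions.
- Jin, Ling, and Shen [11] assume a local error bound.
- Seidel and Küfer [23] obtain a quadratic rate under the reduction ansatz, a constraint qualification, and strong stability.
- The minimax methods of [19, 20] allow arbitrary active sets. They attain order $3/2$ under strong convexity assumptions, with semi-infinite subproblems.
- For nonlinear semidefinite programs, the recent stratified method of [2] converges quadratically under the second-order sufficient condition and the strict Robinson constraint qualification.

We show that under (A) a quadratic rate can be obtained without any such condition. Our algorithm takes the iterates of another method, for instance that of [16], and starts Newton trials from them. If those iterates have a stationary accumulation point, then one trial continues forever and converges Q-quadratically to a stationary point (Theorem 3.7). For analytic data, this removes BD-regularity from the hypothesis of [16, Theorem 3.9] and raises the rate, at the price of a modified algorithm. With a method of centers in place of [16], a feasible starting point with a bounded level set suffices for quadratic convergence to a Fritz John point (Corollary 3.8).

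There are two difficulties. First, the KKT equations may be singular. The remedy for this is known: deflation appends equations until the system becomes regular. See [4, 6, 12] for isolated zeros and [8] for nonisolated zeros.

Second, the KKT equations involve only finitely many indices. In a degenerate problem they can have infeasible solutions arbitrarily close to a strict minimizer, and the deflated equations can have them too (section 4.2). Our main contribution, Theorem 3.3, removes this difficulty. It states that feasibility is preserved if certain matrices of Taylor coefficients of the constraint function keep their ranks at finitely many movable indices. These are Macaulay matrices, which are used in [4] to compute multiplicities. The condition of constant rank is modeled on Hironaka's normal flatness [10], and gradient ideals were used to certify nonnegativity in [17]. We have not found Theorem 3.3 in the literature.

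Section 2 describes the algorithm, and section 3 proves its convergence. Section 4 discusses implementation and two examples. Section 5 contains comments.

We write $H'$ for the Jacobian of a map $H$ and $\|\cdot\|$ for the Euclidean and spectral norms. For a matrix $M$, $M_Q$ consists of the columns in $Q$, and $M_{PQ}$ is the submatrix with rows in $P$ and columns in $Q$. Complements of index sets are written $\bar P,\bar Q$. The ring of real analytic germs at $y^*$ is $\mathcal O_{y^*}$, and $\langle\cdots\rangle$ is the ideal generated by the entries of the listed maps.

## 2. A truncated Newton-type algorithm

We first remove the boundary of the index set. Put

$$v_i(\theta)=\frac{a_i+b_i}{2}+\frac{b_i-a_i}{2}\cos\theta_i,\qquad c(x,\theta)=g(x,v(\theta)),\qquad \Theta=[0,\pi]^m .$$

Then $c$ is analytic on $\mathbb R^n\times\mathbb R^m$, and $v(\Theta)=v(\mathbb R^m)=\Omega$. Hence every maximizer of $c(x,\cdot)$ over $\Theta$ satisfies $\nabla_\theta c=0$. For $x\in X$, let

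$$A(x)=\{\theta\in\Theta:\ c(x,\theta)=0\}.$$

For $w=(x,z,\theta^1,\dots,\theta^p)$ with $z=(z_0,\dots,z_p)$, define

$$\Phi(w)=\begin{bmatrix} z_0^2\nabla f(x)+\sum_{j=1}^p z_j^2\nabla_x c(x,\theta^j)\\ \big(z_j\,c(x,\theta^j)\big)_{j=1}^p\\ \big(z_j\nabla_\theta c(x,\theta^j)\big)_{j=1}^p\\ \chi(z)\end{bmatrix}.\tag{2.1}$$

Here either $\chi(z)=z_0-1$ (the KKT form) or $\chi(z)=\|z\|^2-1$ (the Fritz John form). We call $w$ *stationary* if

$$\Phi(w)=0\quad\text{and}\quad x\in X.$$

In that case $x$ is a KKT point, respectively a Fritz John point, of (1.1) with multipliers $z_j^2$. Conversely, each such point gives a stationary $w$, because active indices maximize $c(x,\cdot)$.

For a finite list $E$ of points in $\mathbb R^m$, let $w[E]$ be obtained from $w$ by adding these points as further indices with $z_j=0$. If $w$ is stationary, so is $w[E]$.

Next we define the matrices that control feasibility. For $\nu\ge0$, the columns of $M_\nu(x,\theta)$ are the vectors of Taylor coefficients of degree at most $\nu$, at $\xi=0$, of the functions

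$$\xi^\alpha\,\frac{\partial c}{\partial\theta_i}(x,\theta+\xi)\quad(|\alpha|\le\nu,\ 1\le i\le m)\qquad\text{and}\qquad c(x,\theta+\xi)^m.\tag{2.2}$$

The $m$th power of $c$ gives the last column. For $N\ge0$ we form the block diagonal matrix

$$\mathbf M_N(w)=\operatorname{diag}\big(M_\nu(x,\theta^j):\ 0\le\nu<N,\ 1\le j\le p\big).$$

Ranks are estimated with a threshold $\delta>0$. Apply Gaussian elimination with complete pivoting to a matrix, and stop when no remaining entry exceeds $\delta$ in absolute value. The sets $(P,Q)$ of pivot rows and columns are called its *$\delta$-pivots*.

Let $H(y)=0$ be an analytic system, $y^0$ a point, and $M(y)$ an analytic matrix function. Let $(P,Q)$ be the $\delta$-pivots of $M(y^0)$. To *augment $(H,y^0)$ by $M$* is to introduce a matrix $K$ of new unknowns and to replace $H$ and $y^0$ by

$$H^+(y,K)=\begin{bmatrix}H(y)\\ M_Q(y)K+M_{\bar Q}(y)\end{bmatrix}\quad\text{and}\quad (y^0,\kappa(y^0)),\qquad \kappa=-M_{PQ}^{-1}M_{P\bar Q}.\tag{2.3}$$

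If $Q$ is empty, the new equation is $M(y)=0$. If $\bar Q$ is empty, nothing is added. Every zero of $H^+$ satisfies $H(y)=0$ and $\operatorname{rank}M(y)\le|Q|$. Augmentation by $M=H'$ is called *deflation*.

Fix a sequence $\{\omega_i\}$ that is dense in $\Theta$.

**Algorithm 2.1** (a trial from $w$ with parameters $\tau=(E,N,d,\delta,\Lambda)$).

*Step 0. (Equations)* Start from $(H,y^0)=(\Phi,w[E])$. Augment it by $\mathbf M_N$, and then deflate it $d$ times. For the resulting pair, let $(P,Q)$ be the $\delta$-pivots of $H'(y^0)$. Put $F=H_P$, $J=(H')_{PQ}$, and $i=0$.

*Step 1. (Truncated Newton direction)* Let $r_i=\|F(y^i)\|$. If $r_i=0$, put $s^i=0$. Otherwise apply the conjugate gradient (CG) method, starting from zero, to the normal equations of $J(y^i)s=-F(y^i)$. Stop when

$$\|F(y^i)+J(y^i)s\|\le r_i^2,\tag{2.4}$$

when the normal equations are solved, or after $\lceil\Lambda(1+|\ln r_i|)\rceil$ steps, whichever comes first. Call the result $s^i$.

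*Step 2. (Update)* Put $y^{i+1}_Q=y^i_Q+s^i$ and $y^{i+1}_{\bar Q}=y^i_{\bar Q}$.

*Step 3. (Tests)* Let $w^i$ and $x^i$ be the corresponding components of $y^i$, and let $r_{i+1}=\|F(y^{i+1})\|$. If

$$\|s^i\|\le\Lambda r_i,\qquad r_{i+1}\le\min\{r_i/2,\ \Lambda r_i^2\},\tag{2.5}$$

$$\|\Phi(w^i)\|\le\Lambda r_i,\qquad c(x^i,\omega_i)\le\Lambda r_i,\tag{2.6}$$

then increase $i$ by one and go to Step 1. Otherwise abandon the trial.

The starting points come from a *driver*, by which we mean any method that produces a sequence of points $\bar w^k$ of the form used in (2.1). The number $p$ may depend on $k$. If the driver stops, its last point is repeated.

**Algorithm 2.2.**

*Step 0. (Initialization)* Enumerate as $\tau_1,\tau_2,\dots$ all tuples $(E,N,d,\delta,\Lambda)$ in which $E$ is a finite list in $\mathbb Q^m$, $N$ and $d$ are nonnegative integers, and $1/\delta$ and $\Lambda$ are positive integers. Choose positive integers $\ell_k\to\infty$, and put $k=0$.

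*Step 1. (Driver)* Compute $\bar w^k$.

*Step 2. (Trials)* Run Algorithm 2.1 from $\bar w^k$ with $\tau_1,\dots,\tau_{\ell_k}$ in turn. Pass to the next trial only when the current one is abandoned.

*Step 3.* If all these trials are abandoned, increase $k$ by one and go to Step 1.

*Remarks.* (1) The method of [16] is a driver for the KKT form. From its iterate $(t,x,u,V,y)$ take $x$ and $z=(1,\sqrt{u_1},\dots,\sqrt{u_p})$. Choose $\theta^j\in\Theta$ so that $v(\theta^j)$ is the projection of $v^j$ onto $\Omega$. This map is continuous and sends solutions of the system [16, (2.10)] to stationary points.

(2) A trial needs no integration or maximization over $\Omega$. Each iteration tests feasibility at a single index.

(3) The sequence $\ell_k$ may grow arbitrarily slowly.

## 3. Convergence analysis

We begin by showing that the tests in Step 3 certify both the limit and the rate.

**Lemma 3.1.** *If a trial is never abandoned, then $\{y^i\}$ converges Q-quadratically to a point $\hat y$ whose component $\hat w$ is stationary. As $\varepsilon\to0$, the accuracy $\|y^i-\hat y\|\le\varepsilon$ is reached after $O(\log\log(1/\varepsilon))$ iterations and $O(\log(1/\varepsilon))$ CG steps in total.*

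*Proof.* By (2.5), the iterates converge to a zero $\hat y$ of $F$, and $\|y^i-\hat y\|\le2\Lambda r_i$. Let $L$ be a Lipschitz constant of $F$ on a ball containing the iterates. Then

$$\|y^{i+1}-\hat y\|\le2\Lambda^2r_i^2\le2\Lambda^2L^2\|y^i-\hat y\|^2 .$$

By (2.6), $\Phi(\hat w)=0$. Every $\theta\in\Theta$ is the limit of a subsequence of $\{\omega_i\}$, so (2.6) also gives $c(\hat x,\theta)\le0$. Thus $\hat w$ is stationary.

For large $i$ we have $r_{i+1}\le r_i^{3/2}$. Hence only $O(\log\log(1/\varepsilon))$ indices satisfy $2\Lambda r_i>\varepsilon$. The sum of $1+|\ln r_i|$ over these indices is $O(\log(1/\varepsilon))$, by comparison with a geometric series. ∎

It remains to prove that some trial is never abandoned. We use three classical facts.

**(F1)** $\mathcal O_{y^*}$ is a Noetherian local ring [7, section I.1].

**(F2)** (Krull; see [1, Chapter 10].) If $I$ is an ideal of a Noetherian local ring with maximal ideal $\mathfrak m$, then $\bigcap_\nu(I+\mathfrak m^\nu)=I$.

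**(F3)** (Briançon–Skoda [3].) If $h$ is a convergent power series in $m$ variables with $h(0)=0$, then $h^m\in\langle\partial_1h,\dots,\partial_mh\rangle$.

The real case of (F3) follows from the complex case by taking real parts. The critical point of $h$ need not be isolated.

We call $(P,Q)$ a *basis* of a matrix $M$ if $M_{PQ}$ is nonsingular and has order $\operatorname{rank}M$.

**Lemma 3.2.** *Let $\eta^*=(x^*,\theta^*)$ satisfy $c(\eta^*)=0$. There are an integer $N$ and $\epsilon>0$ with the following property. If $\eta=(x,\theta)$ satisfies $\|\eta-\eta^*\|<\epsilon$ and*

$$\operatorname{rank}M_\nu(\eta)\le\operatorname{rank}M_\nu(\eta^*),\qquad 0\le\nu<N,\tag{3.1}$$

*then $c(x,\tilde\theta)=0$ at every critical point $\tilde\theta$ of $c(x,\cdot)$ with $\|\tilde\theta-\theta\|<\epsilon$.*

*Proof.* Put $\rho_\nu=\operatorname{rank}M_\nu(\eta^*)$. Let $\mathfrak a\subset\mathcal O_{\eta^*}$ be the ideal generated by the minors of order $\rho_\nu+1$ of $M_\nu$, for all $\nu\ge0$. By (F1), finitely many of these minors $e_1,\dots,e_l$ generate $\mathfrak a$. Choose $N$ so that they all come from matrices $M_\nu$ with $\nu<N$.

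Put $G(\eta,\xi)=c(x,\theta+\xi)$, and consider the ideal

$$I=\langle\nabla_\xi G,\ e_1,\dots,e_l\rangle\subset\mathcal O_{(\eta^*,0)} .$$

We claim that $G^m\in I$.

Fix $\nu\ge0$, write $M=M_\nu$, and let $B$ be its last column. Apply (F3) to $G(\eta^*,\cdot)$ and truncate the resulting identity at degree $\nu$. This shows that $B(\eta^*)$ is a linear combination of the other columns of $M(\eta^*)$. So $M(\eta^*)$ has a basis $(P,Q)$ that avoids the last column.

The vector $\lambda=M_{PQ}^{-1}B_P$ is analytic near $\eta^*$. The entries of $B-M_Q\lambda$ in the rows $P$ vanish. Each other entry is, up to sign, a minor of $M$ of order $\rho_\nu+1$ divided by $\det M_{PQ}$. Hence all entries of $B-M_Q\lambda$ lie in $\mathfrak a$. This includes the case $\rho_\nu=0$, where the empty determinant is $1$.

By (2.2), these entries are the Taylor coefficients in $\xi$, of degree at most $\nu$, of a function

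$$G^m-\sum_{(\alpha,i)\in Q}\lambda_{\alpha,i}(\eta)\,\xi^\alpha\,\partial_{\xi_i}G .$$

Therefore $G^m\in I+\langle\xi\rangle^{\nu+1}$. Since $\nu$ is arbitrary, (F2) proves the claim.

Consequently there are $\epsilon>0$ and analytic functions $h_i,k_j$ such that

$$G(\eta,\xi)^m=\sum_{i=1}^m h_i(\eta,\xi)\,\partial_{\xi_i}G(\eta,\xi)+\sum_{j=1}^l k_j(\eta,\xi)\,e_j(\eta)\tag{3.2}$$

whenever $\|\eta-\eta^*\|<\epsilon$ and $\|\xi\|<\epsilon$. Under (3.1) the second sum vanishes. At $\xi=\tilde\theta-\theta$ the first sum vanishes as well, so $c(x,\tilde\theta)=0$. ∎

The next theorem replaces the infinitely many inequalities by a finite sufficient condition that holds at the given point.

**Theorem 3.3.** *Assume* (A) *and let $x^*\in X$. There are a finite set $E^*\subset A(x^*)$ and an integer $N_0$ with the following property. Let $N\ge N_0$, and let $w^*=(x^*,z^*,\theta^{1*},\dots,\theta^{p*})$ have all points of $E^*$ among its indices. Then, for all $w$ sufficiently close to $w^*$,*

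$$\operatorname{rank}\mathbf M_N(w)\le\operatorname{rank}\mathbf M_N(w^*)\quad\Longrightarrow\quad x\in X.$$

*Proof.* Lemma 3.2 gives numbers $N(\theta^*)$ and $\epsilon(\theta^*)$ for each $\theta^*\in A(x^*)$. Since $A(x^*)$ is compact, it is covered by finitely many of the open balls with center $\theta^*$ and radius $\epsilon(\theta^*)/2$. Let $E^*$ be the set of their centers and $N_0$ the largest of the corresponding $N(\theta^*)$. If $A(x^*)$ is empty, take $E^*=\emptyset$ and $N_0=0$.

On the compact part of $\Theta$ outside these balls, $c(x^*,\cdot)$ is negative. The same then holds for $c(x,\cdot)$ when $x$ is close to $x^*$.

Let $w$ be close to $w^*$ and satisfy the rank inequality. By lower semicontinuity, no diagonal block of $\mathbf M_N$ has smaller rank at $w$ than at $w^*$. So each block has the same rank at both points.

Suppose that $x\notin X$, and let $\tilde\theta$ maximize $c(x,\cdot)$ over $\Theta$. Then $\tilde\theta$ is a critical point with $c(x,\tilde\theta)>0$. It must lie in one of the balls, say the one with center $\theta^{j*}\in E^*$. As $w$ is close to $w^*$, we have

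$$\|(x,\theta^j)-(x^*,\theta^{j*})\|<\epsilon(\theta^{j*})/2,$$

and hence $\|\tilde\theta-\theta^j\|<\epsilon(\theta^{j*})$. Lemma 3.2 gives $c(x,\tilde\theta)=0$, a contradiction. ∎

We turn to deflation. Let $H(y^*)=0$. The augmentation (2.3) is called *exact* at $y^*$ if $(P,Q)$ is a basis of $M(y^*)$. In that case $(y^*,\kappa(y^*))$ is a zero of $H^+$, and we take it as the new base point. We call $H$ *regular* at $y^*$ if its zero set near $y^*$ is an analytic manifold of dimension $\dim\ker H'(y^*)$.

The following lemma is an analytic form of the termination theorem for strong deflation [8]; see also [6]. We include a proof for completeness.

**Lemma 3.4.**

(i) *An exact augmentation does not increase the dimension of the kernel of the Jacobian at the base point.*

(ii) *An exact deflation of a regular system is regular.*

(iii) *Every infinite sequence of successive exact deflations of an analytic system contains a regular system.*

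*Proof.* Let $S=M_{\bar P\bar Q}+M_{\bar PQ}\kappa$ be the Schur complement. In the new equation of (2.3), the rows $P$ equal $M_{PQ}(K-\kappa)$, and the other rows equal $S+M_{\bar PQ}(K-\kappa)$. Thus, at the new base point,

$$\langle H^+\rangle=\langle H,\ S,\ K-\kappa\rangle.\tag{3.3}$$

(i) If $(\Delta y,\Delta K)$ is in the kernel of $(H^+)'$, then $\Delta y\in\ker H'(y^*)$. If moreover $\Delta y=0$, then $M_Q(y^*)\Delta K=0$, so $\Delta K=0$. Hence the new kernel maps injectively into the old one.

(ii) Let $Y$ be the zero set of $H$ near $y^*$. Its dimension is $|\bar Q|$. Its tangent spaces lie in the kernel of $M=H'$, so $\operatorname{rank}M\le|Q|$ and $S=0$ on $Y$. By (3.3), the zero set of $H^+$ is the graph of $\kappa$ over $Y$, a manifold of dimension $|\bar Q|$. The kernel of $(H^+)'$ contains the tangent space of this graph, and by (i) it is no larger.

(iii) Let $R_j$ be the ring of germs at the $j$th base point modulo the ideal of the $j$th system. By (3.3), the natural map $R_j\to R_{j+1}$ is onto, and its kernel is generated by the entries of the corresponding $S$. The kernels of the maps $R_0\to R_j$ form an ascending chain, which stabilizes by (F1). So for some system $H$ in the sequence, all entries of $S$ lie in $\langle H\rangle$.

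Solve $H_P=0$ near the base point in the form $y_Q=\varphi(y_{\bar Q})$, and put

$$h(y_{\bar Q})=H_{\bar P}(\varphi(y_{\bar Q}),y_{\bar Q}).$$

Along this graph $\varphi'=\kappa$ and $h'=S$. Hence every first derivative of a component of $h$ lies in $\langle h\rangle$.

Suppose that $h\not\equiv0$, and let $o\ge1$ be the least order of vanishing of its components at the base point. Some first derivative has order $o-1$, whereas every element of $\langle h\rangle$ has order at least $o$. This is impossible. So $h\equiv0$, the zero set of $H$ is the graph of $\varphi$, and $H$ is regular. ∎

**Lemma 3.5.** *For every matrix $M^*$ there is $\delta_0>0$ such that, for each $\delta\in(0,\delta_0]$, the $\delta$-pivots of every matrix $M$ sufficiently close to $M^*$ form a basis of $M^*$.*

*Proof.* Let $M^*$ have rank $\rho$ and $t$ entries, and let $\sigma_\rho$ denote the $\rho$th singular value. Take $\delta_0=\sigma_\rho(M^*)/(2\sqrt t)$, or $\delta_0=1$ if $\rho=0$.

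After $i<\rho$ elimination steps, subtracting the remaining block from $M$ leaves a matrix of rank $i$. That block therefore has norm at least $\sigma_\rho(M)$, so it has an entry of absolute value at least $\sigma_\rho(M)/\sqrt t>\delta$. Hence at least $\rho$ steps are made.

If $i\ge1$ steps are made in all, then $|\det M_{PQ}|>\delta^i$. For $M$ close to $M^*$ this implies $\det M^*_{PQ}\ne0$. So $i=\rho$, and $(P,Q)$ is a basis. ∎

We can now prove local convergence near an arbitrary stationary point.

**Theorem 3.6.** *Assume* (A). *Let $w^*$ be a stationary point whose indices include the set $E^*$ of Theorem 3.3, and let $N\ge N_0$. For every sufficiently large $d$, and then every sufficiently small $\delta>0$, there are an open neighborhood $U$ of $w^*$ and a number $\Lambda_0$ such that the following statements hold.*

(i) *A trial from $w\in U$ with parameters $(\emptyset,N,d,\delta,\Lambda)$, $\Lambda\ge\Lambda_0$, is never abandoned.*

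(ii) *Its limit $\hat w$ tends to $w^*$ as $w\to w^*$.*

(iii) *If $z_0^*\ne0$, then $f(\hat x)=f(x^*)$. If in addition $x^*$ is a strict local minimizer of* (1.1), *then $\hat x=x^*$.*

*Proof.* Consider all systems obtained from $\Phi$ at $w^*$ by an exact augmentation by $\mathbf M_N$, followed by exact deflations. A matrix has finitely many bases, so these systems form finitely many finitely branching trees. By Lemma 3.4(ii) and (iii), the systems that are not regular form subtrees without infinite paths. By König's lemma these subtrees are finite. Hence, for all large $d$, every system obtained after $d$ exact deflations is regular.

Fix such a $d$. There are finitely many chains of this length. Choose $\delta$ so small that Lemma 3.5 applies to $\mathbf M_N(w^*)$ and to the Jacobians of all systems in these chains at their base points.

If $w$ is close to $w^*$, the first augmentation in Step 0 is exact at $w^*$. Since $\kappa$ is continuous, the new starting point is close to the new base point. Repeating this argument shows that Step 0 produces one of finitely many regular systems $H$, together with a basis $(P,Q)$ of $H'(y^*)$ at its base point $y^*$. Moreover, $\|y^0-y^*\|\to0$ as $w\to w^*$. It suffices to treat one such $H$ and $(P,Q)$.

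The zero set $Y$ of $H$ near $y^*$ is a manifold of dimension $|\bar Q|$. It is contained in the zero set of $F=H_P$, which is a graph $y_Q=\varphi(y_{\bar Q})$ of the same dimension. So the two sets coincide near $y^*$. Let $\hat y$ be the point of $Y$ with $\hat y_{\bar Q}=y^0_{\bar Q}$. It tends to $y^*$ as $w\to w^*$. From $H(\hat y)=0$ we obtain

$$\Phi(\hat w)=0,\qquad\operatorname{rank}\mathbf M_N(\hat w)\le\operatorname{rank}\mathbf M_N(w^*).$$

By Theorem 3.3, $\hat x\in X$.

Choose a ball around $y^*$ and $C\ge1$ such that, on this ball, $\|J\|\le C$ and $\|J^{-1}\|\le C$, and the maps $J$, $\Phi$ and $c(\cdot,\theta)$, $\theta\in\Theta$, have Lipschitz constant $C$. Put $e_i=\|y^i-\hat y\|$, and suppose that $e_i$ is small. Since $y^i_{\bar Q}=\hat y_{\bar Q}$,

$$\|F(y^i)-J(y^i)(y^i-\hat y)_Q\|\le Ce_i^2,\qquad\text{and so}\qquad \frac{e_i}{2C}\le r_i\le2Ce_i .\tag{3.4}$$

The condition number of $J(y^i)$ is at most $C^2$. By the standard CG estimate, the residual in (2.4) after $l$ steps is at most $2\exp(-2l/C^2)\,r_i$. Thus (2.4) is reached within the allowed number of steps when $\Lambda\ge C^2$. As in the theory of inexact Newton methods [5], (2.4) and (3.4) give

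$$\|s^i\|\le2Cr_i,\qquad e_{i+1}\le C(r_i^2+Ce_i^2)\le5C^3e_i^2,\qquad r_{i+1}\le40C^6r_i^2 .$$

Because $\hat w$ is stationary, we also have

$$\max\{\|\Phi(w^i)\|,\ c(x^i,\omega_i)\}\le Ce_i\le2C^2r_i .$$

If $U$ is small enough, induction shows that the iterates stay in the ball, with $e_{i+1}\le e_i/2$ and $r_{i+1}\le r_i/2$. Hence (2.5) and (2.6) hold for all $i$ whenever $\Lambda\ge40C^6$, and $y^i\to\hat y$. This proves (i) and (ii).

For (iii), let

$$\mathcal L(w)=f(x)+\sum_{j=1}^p(z_j/z_0)^2c(x,\theta^j).$$

At each zero of $\Phi$ with $z_0\ne0$, (2.1) gives $\nabla\mathcal L(w)=0$ and $\mathcal L(w)=f(x)$. So $f$ is constant on a connected neighborhood of $y^*$ in $Y$, and $f(\hat x)=f(x^*)$. The last assertion follows because $\hat x$ is feasible and close to $x^*$. ∎

Our main result is the following.

**Theorem 3.7.** *Assume* (A), *and suppose that a subsequence of the driver's sequence $\{\bar w^k\}$, with a common $p$, converges to a stationary point. Then, after finitely many driver steps and abandoned trials, Algorithm 2.2 enters a trial that is never abandoned.*

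*The iterates $y^i$ of this trial converge Q-quadratically to a point $\hat y$ whose component $\hat w$ is stationary. Each iteration solves inexactly one linear system of fixed order. Accuracy $\varepsilon$ is reached after $O(\log\log(1/\varepsilon))$ iterations and $O(\log(1/\varepsilon))$ matrix-vector products, with constants that depend on the problem and the run.*

*Proof.* Suppose that every trial is abandoned. Then Algorithm 2.2 reaches every $k$.

Let $\bar w^*$ be the stationary limit of the subsequence. Take $E^*$ and $N=N_0$ from Theorem 3.3 for its component $x^*$, and arrange $E^*$ in a list. Apply Theorem 3.6 to $w^*=\bar w^*[E^*]$. This gives $d$, $\delta$, $U$ and $\Lambda\ge\Lambda_0$, where we may take $1/\delta$ and $\Lambda$ to be integers.

Choose a rational list $E$ so close to $E^*$ that $\bar w^*[E]\in U$. For all large $k$ in the subsequence, $\bar w^k[E]\in U$ and the tuple $(E,N,d,\delta,\Lambda)$ is among $\tau_1,\dots,\tau_{\ell_k}$. By Theorem 3.6(i) the corresponding trial is never abandoned, a contradiction.

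The remaining assertions follow from Lemma 3.1, since a CG step uses one product with $J$ and one with $J^T$. ∎

By Remark (1) of section 2, Theorem 3.7 applies with the method of [16] as driver whenever (A) holds and an accumulation point of that method solves its KKT system. The latter condition is assumption (A1) of [16] with BD-regularity deleted.

The hypothesis on the driver can also be guaranteed in advance. We use a method of centers of Pironneau–Polak type; see [18].

**Corollary 3.8.** *Assume* (A). *Let $\bar x^0\in X$, and suppose that $\{x\in X: f(x)\le f(\bar x^0)\}$ is bounded. With the Fritz John form of* (2.1) *and the driver defined in the proof, the conclusions of Theorem 3.7 hold.*

*Proof.* Given $x=\bar x^k\in X$, let $D\subset\mathbb R^{n+1}$ be the convex hull of $(\nabla f(x),0)$ and the points $(\nabla_xc(x,\theta),c(x,\theta))$, $\theta\in\Theta$. Let $(\alpha,\beta)$ minimize $\frac12\|\alpha\|^2-\beta$ over $D$, with minimum value $\psi_k\ge0$. By Carathéodory's theorem,

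$$(\alpha,\beta)=u_0(\nabla f(x),0)+\sum_{j=1}^{n+2}u_j\big(\nabla_xc(x,\theta^j),c(x,\theta^j)\big)$$

with $u\ge0$, $\sum_ju_j=1$ and $\theta^j\in\Theta$. Put $\bar w^k=(x,\sqrt u,\theta^1,\dots,\theta^{n+2})$. Put $\bar x^{k+1}=x-\lambda\alpha$, where $\lambda$ is the largest of $1,\frac12,\frac14,\dots$ for which this point is feasible and $f$ decreases by at least $\lambda\psi_k$.

Optimality of $(\alpha,\beta)$ gives

$$\beta'-\alpha^T\alpha'\le-\psi_k-\tfrac12\|\alpha\|^2\qquad\text{for all }(\alpha',\beta')\in D.$$

As $x$ ranges over the level set, the points $x-\lambda\alpha$, $0\le\lambda\le1$, stay in a fixed ball. Let $L\ge1$ be a Lipschitz constant of $\nabla f$ and of all $\nabla_xc(\cdot,\theta)$ on this ball. For $\lambda\le1/L$, using $c(x,\theta)\le0$, we get

$$c(x-\lambda\alpha,\theta)\le\lambda\big(c(x,\theta)-\alpha^T\nabla_xc(x,\theta)\big)+\tfrac\lambda2\|\alpha\|^2\le-\lambda\psi_k .$$

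In the same way, $f(x-\lambda\alpha)-f(x)\le-\lambda\psi_k$. So the accepted step sizes are at least $1/(2L)$, and $\psi_k\to0$. Since $\beta\le0$, both $\alpha$ and $\beta$ tend to zero.

The sequence $\{\bar w^k\}$ is bounded. At any accumulation point, $x$ is feasible, the first and last blocks of $\Phi$ vanish, and $\sum_ju_jc(x,\theta^j)=0$. Hence each $\theta^j$ with $u_j>0$ is active, and therefore critical. So the accumulation point is stationary, and Theorem 3.7 applies. ∎

If the extended Mangasarian–Fromovitz constraint qualification holds at the limit $\hat x$, then $\hat z_0\ne0$ and $\hat x$ is a KKT point.

## 4. Implementation and examples

This section discusses the size of the equations and gives two examples worked by hand. No numerical experiments are reported.

### 4.1. Implementation of Algorithm 2.1

Suppose first that $\Phi'(w^*)$ is nonsingular at a stationary point $w^*$. Then one can take $E=\emptyset$ and $N=d=0$, and the trial is the ordinary truncated Newton method for $\Phi=0$. In the proof of Theorem 3.6 we have $\hat y=w^*$, so Theorem 3.3 is not needed. For this trial, locally Lipschitz second derivatives of $f$ and $g$ suffice.

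In the general setting of Theorem 3.6, let $q=\dim\ker\Phi'(w^*)$. By Lemma 3.4(i), each deflation multiplies the number of unknowns by at most $1+q$. The final system therefore has at most $(1+q)^d(n+n_0)$ unknowns, where $n_0$ depends only on $m$, $p$ and $N$. This is linear in $n$ when $m,p,q,N,d$ are fixed.

Elimination is used only in Step 0 of a trial. The iterations need only evaluations of the equations and products with $J$ and $J^T$, which automatic differentiation supplies.

The order $N$ in Lemma 3.2 was obtained from (F1). It can be made explicit when the Milnor number

$$\mu=\dim\mathcal O_{\theta^*}/\langle\nabla_\theta c(x^*,\cdot)\rangle$$

is finite.

**Proposition 4.1.** *Let $x^*\in X$, and let $\theta^*\in A(x^*)$ have finite Milnor number $\mu$. Then Lemma 3.2 holds with $N=\mu$.*

*Proof.* The point $\theta^*$ is critical, so $\mu\ge1$ and $M_0(\eta^*)=0$. Thus (3.1) gives $c(x,\theta)=0$.

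An ideal of codimension $\mu$ contains the $\mu$th power of the maximal ideal. Together with (F3), this shows that the column space of $M_{\mu-1}(\eta^*)$ has codimension $\mu$. By (3.1), the column space of $M_{\mu-1}(\eta)$ has codimension at least $\mu$. Hence $c(x,\cdot)$ has Milnor number at least $\mu$ at $\theta$.

For $x$ close to $x^*$, the Milnor numbers of the critical points of $c(x,\cdot)$ in a fixed small complex ball around $\theta^*$ add up to $\mu$ [7, section I.2]. So $\theta$ is the only critical point in that ball. ∎

Thus, if $A(x^*)$ is finite and all its Milnor numbers are finite, one can take $E^*=A(x^*)$ and let $N_0$ be the largest of them. Nondegenerate maximizers give $N_0=1$.

### 4.2. Examples

**Problem I.** Let $\Omega=[-1,1]^2$, $f(x)=x_2$, and

$$g(x,v)=x_1(v_1^4-v_2^4)-v_1^2v_2^2-v_1^6-v_2^6-x_2 .$$

Near the origin the feasible set is given by $x_2\ge\frac4{27}|x_1|^3$. So $x^*=0$ is a strict local minimizer without quadratic growth. Its only active index is $v=0$, where the Hessian of $g(x^*,\cdot)$ vanishes. The map $v(\theta)$ is a local analytic change of coordinates there, so we compute in $v$, using the KKT form with $p=1$.

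Every point of the line

$$x=(x_1,0),\qquad z=(1,1),\qquad v=0\tag{4.1}$$

solves $\Phi=0$, but only the point with $x_1=0$ is feasible. The integral $\int_\Omega[g(x,v)]_+dv$, used in [16] to enforce feasibility, is $O(|x_1|^3)$ on this line. Appending it therefore does not yield a local error bound.

Deflation alone does not remove the line. After $z$ and $x_2$ are eliminated, the ideal of $\Phi$ is generated by $v_1^4-v_2^4$ and $\nabla_vg$, and it lies in $\langle v_1,v_2\rangle^3$. Each of the first two deflations adds the first derivatives of the generators. Since $\partial_{v_1}\partial_{v_2}^2g=-4v_1$ and $\partial_{v_1}^2\partial_{v_2}g=-4v_2$, the result is $\langle v_1,v_2\rangle$. This system is regular, and its zero set is the whole line (4.1).

The rank condition does remove it. On the line, the cubic parts of $\partial_{v_1}g$ and $\partial_{v_2}g$ are

$$4x_1v_1^3-2v_1v_2^2\qquad\text{and}\qquad-4x_1v_2^3-2v_1^2v_2 .$$

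The nonzero columns of $M_4$ correspond to these two forms and their products with $v_1$ and $v_2$. They span a space of dimension $5$ if $x_1=0$, and of dimension $6$ otherwise. Hence the rank condition with $N=5$ selects exactly the feasible point of (4.1).

**Problem II.** Let $n=m=1$, and consider

$$\min\{x:\ h(v)-x\le0\ \text{ for all }v\in[0,1]\}.\tag{4.2}$$

The solution is $x^*=\max_{[0,1]}h$. Maximizing $h$ on finer and finer grids gives a driver with a stationary accumulation point. So, for analytic $h$, Theorem 3.7 yields quadratic convergence using only pointwise evaluations of $h$ and its derivatives. A resisting-oracle argument in the style of [15] shows that this fails for smooth $h$.

**Proposition 4.2.** *Consider a deterministic method whose only access to $h$ is, at step $k$, to evaluate $h$ and any of its derivatives at one point, after which it returns an estimate $x^k$. There is $h\in C^\infty(\mathbb R)$ such that $|x^k-x^*|\ge e^{-\sqrt k}$ for infinitely many $k$.*

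*Proof.* We construct smooth functions $h_i$ and nested closed intervals $I_i$ such that $h_i$ equals its maximum $t_i$ throughout $I_i$. Start with $h_0=0$ and $I_0=[0,1]$. Fix a smooth function $\phi:\mathbb R\to[0,1]$ that is supported in $[0,1]$ and equals $1$ on $[\frac13,\frac23]$.

Given $h_i$, run the method on it for $k_i$ steps, and put $\gamma_i=e^{-\sqrt{k_i}}$. Some closed interval $T_i\subset I_i$ of length $|I_i|/(2k_i+2)$ contains no evaluation point. Let $\phi_i$ be $\phi$ rescaled to $T_i$. Its $C^i$ norm grows only polynomially with $k_i$. We may therefore choose $k_i$ so large that

$$\|4\gamma_i\phi_i\|_{C^i}\le2^{-i},\qquad\text{and}\qquad\gamma_i\le\gamma_{i-1}/5\ \text{ if } i\ge1.$$

Choose $b_i\in\{0,4\gamma_i\}$ with $|x^{k_i}-t_i-b_i|\ge2\gamma_i$. Put $h_{i+1}=h_i+b_i\phi_i$, and let $I_{i+1}$ be the middle third of $T_i$.

The limit $h=\sum_ib_i\phi_i$ is smooth, and its maximum is $x^*=\sum_ib_i$. It agrees with $h_i$ outside $T_i$, so the first $k_i$ steps of the method are the same for $h$ and $h_i$. Since $\sum_{j>i}b_j\le\gamma_i$, we obtain $|x^{k_i}-x^*|\ge\gamma_i$. ∎

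Thus no such method with a bounded number of evaluation points per iteration converges even R-linearly on all smooth problems (4.2).

## 5. Comments

The proofs use the box only through an analytic map $v$ with $v(\Theta)=v(\mathbb R^m)=\Omega$ for a compact box $\Theta$. They therefore apply to any index set with such a parametrization, including balls, spheres and simplices. Nonpolyhedral index sets were left open in [16, section 5]. Taking a sphere covers semidefinite constraints with analytic data.

The result has several limitations.

- It is asymptotic and assumes exact arithmetic. We give no bound on the number of abandoned trials and no general bound on $N$, $d$ or the size of $E^*$. The search in Algorithm 2.2 may be very expensive on highly degenerate problems.
- The Q-quadratic rate refers to the full vector $y^i$. For $x^i$ alone it gives an R-quadratic rate.
- The limit is stationary but need not be a minimizer. It may also differ from the driver's accumulation point; Theorem 3.6 describes the local relation between the two.
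- Theorem 3.7 does not cover data that are only twice continuously differentiable, which [16] allows under BD-regularity.

It would be useful to have effective bounds on $N_0$ and $|E^*|$ for polynomial data, and a direct way of locating $E^*$ when the active set is infinite.
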